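\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}

\title{\bf A Sharp Lower Bound on the Number of Fixed-Lag State Estimates in Scalar Linear-Quadratic-Gaussian Games with Asymmetric Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
In the Nash equilibrium given by Ye and Shi for a linear-quadratic game with two information delays, the better informed player feeds back a continuum of state estimates. We ask how well this player can do with a memoryless function of $N$ estimates. Whenever an equilibrium of that form exists with bounded gains, a Nash gap of order $N^{-2}$ is attainable. For every scalar game with additive noise in which both players penalize the state, we prove that the least gap over all constant lags and all Borel feedback laws is $(\kappa+o(1))N^{-2}$, with an explicit $\kappa>0$. In these games, affine laws with time-varying lags still leave a gap of at least order $N^{-2}$. If the law may be nonlinear and the lags may also vary in time, three estimates make the gap arbitrarily small.

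\vspace{2mm}
\noindent{\bf Keywords:}\quad Non-zero sum game, asymmetric delayed information, state-estimate feedback, approximate Nash equilibrium, lower bound, signalling

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 91A23, 91A15, 93E20, 49N10

\section{Introduction}

In a non-zero sum differential game, as formulated by Starr and Ho \cite{SH}, several players steer one system and each minimizes a separate cost. In the stochastic {\it linear-quadratic} (LQ) case, open-loop Nash equilibria are described by forward-backward stochastic differential equations, and Riccati equations can give them a feedback representation. See Hamad\`ene \cite{Ham} and Sun and Yong \cite{SY}.

When information arrives late, estimates replace the state in the feedback. With one delay, a single conditional expectation is enough (Zhang and Xu \cite{ZX}). Several delays lead to more estimates. In discrete time, Lamperski and Lessard \cite{LL} solved a team problem by splitting the noise history, and noted that long delays give controllers of high dimension. Li et al.\ \cite{LQD} found equilibria within linear strategies for a game with delayed and asymmetric information. The closest work to ours is that of Ye and Shi \cite{YS}, who treated a continuous-time game with delays $h_1>h_2$. In their equilibrium, player 1 uses only $\E_{t-h_1}[x(t)]$, whereas player 2 uses $\E_{t-\theta}[x(t)]$ for every lag $\theta\in[h_2,h_1]$. It is natural to ask whether finitely many lags could do the same job, exactly or approximately.

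The approximation of deterministic distributed-delay laws was studied by Mirkin \cite{Mir}, among others. For samples of an {\it exogenous} random process, mean-square errors of order $N^{-2}$ go back to Sacks and Ylvisaker \cite{SYl} and Clark and Cameron \cite{CC}. These results do not give a lower bound in the game, because the estimates depend on the control. A player can spend a little effort to write information into the state and read it later. This is the signalling effect of Witsenhausen \cite{Wit}, through which nonlinear laws can beat linear ones by an unbounded factor (Mitter and Sahai \cite{MS}). Lower bounds over all nonlinear laws, tight up to constant factors, were obtained for certain discrete-time teams by Grover et al.\ \cite{GPS} and Park and Sahai \cite{PS}. We know of no earlier lower bound on the number of estimates needed in a game with delayed information.

In this paper, we determine how far the feedback of \cite{YS} can be simplified. Firstly, in any dimension, an equilibrium of that form with bounded gains can be approximated with $N$ estimates and Nash gap $O(N^{-2})$ (Theorem \ref{T1}). Secondly, for scalar games with additive noise in which both players penalize the state, the least gap over all memoryless Borel laws with $N$ constant lags is asymptotic to $\kappa N^{-2}$ (Theorem \ref{T2}). Thus no finite set of constant lags is exact, and signalling does not improve even the leading constant. The main step shows that near equilibrium, on average over time, the joint law of all the estimates is close in total variation to a Gaussian law. Finally, in the same games, moving lags do not improve the order for affine laws, but three moving lags and a nonlinear law give an arbitrarily small gap (Theorem \ref{T3}).

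Section 2 sets up the game and the class of feedback laws. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

\textit{Notations}: $w(\cdot)$ is a one-dimensional standard Brownian motion with augmented filtration $\{\F_t\}$, and $\F_t:=\F_0$ for $t<0$. We write $\E_s:=\E[\,\cdot\,|\F_s]$, $\langle u,v\rangle:=\E\int_0^Tu'v\,dt$ and $\|v\|^2:=\langle v,v\rangle$. The $L^2(\Omega)$ norm is $\|\cdot\|_2$, and $\Law$ denotes a law. The functions $\varphi,\Phi$ are the standard normal density and distribution function, and $\gamma_\tau$ is the law $N(0,\tau)$ or its density. For probability measures,
\[
d_{TV}(\mathsf P,\mathsf Q):=\sup_E|\mathsf P(E)-\mathsf Q(E)|,\qquad d_H^2(\mathsf P,\mathsf Q):=1-\int\sqrt{d\mathsf P\,d\mathsf Q}.
\]
Recall that $d_H$ is a metric, that $d_{TV}\le\sqrt2\,d_H$, and that $d_H^2$ is jointly convex and weakly lower semicontinuous. Positive constants $c,C$ may depend on the game, but not on $N$, the lags or the controls.

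\section{Problem formulation}

Following \cite{YS}, consider the state equation in $\mathbb R^n$
\begin{equation}\label{state}
dx=[Ax+B_1v_1+B_2v_2]dt+[\bar Ax+\bar B_1v_1+\bar B_2v_2]dw,\qquad x(0)=x_0\in\mathbb R^n,
\end{equation}
and the costs
\begin{equation}\label{cost}
J_i(v_1,v_2)=\frac12\E\Big\{\int_0^T[x'Q_ix+v_i'R_iv_i]dt+x'(T)H_ix(T)\Big\},\qquad i=1,2.
\end{equation}
All matrices are constant, $Q_i,H_i\ge0$ and $R_i>0$. Let $0<h_2<h_1<T$, and let $\mathcal U_i$ be the space of square-integrable $\F_{t-h_i}$-adapted controls. The {\it Nash gap} of $v=(v_1,v_2)\in\mathcal U_1\times\mathcal U_2$ is
\[
\G(v):=\Big[J_1(v)-\inf_{\mathcal U_1}J_1(\cdot,v_2)\Big]+\Big[J_2(v)-\inf_{\mathcal U_2}J_2(v_1,\cdot)\Big].
\]
It vanishes exactly at open-loop Nash equilibria. The feedback in \cite[Theorem 3.2]{YS} has the form
\begin{equation}\label{form}
\begin{aligned}
u_1(t)&=L_0(t)\E_{t-h_1}[x(t)],\\
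u_2(t)&=L_1(t)\E_{t-h_1}[x(t)]+L_2(t)\E_{t-h_2}[x(t)]+\int_{h_2}^{h_1}L(t,\theta)\E_{t-\theta}[x(t)]d\theta,
\end{aligned}
\end{equation}
with deterministic gains.

We say that $v\in\mathcal U_1\times\mathcal U_2$ {\it uses $N$ estimates} if there are a Borel function $\phi$ and deterministic Borel lags $\theta_1(t),\dots,\theta_N(t)\ge h_2$ such that, for a.e.\ $t$,
\begin{equation}\label{Nest}
v_2(t)=\phi\big(t,\E_{t-\theta_1(t)}[x(t)],\dots,\E_{t-\theta_N(t)}[x(t)]\big)\quad\text{a.s.}
\end{equation}
Here $x$ is the state generated by $v$ itself, and $v_1$ is unrestricted. Our lower bounds apply to every such pair, whether or not the closed loop is uniquely solvable. In our constructions, player 1 keeps the law in (\ref{form}), $\phi(\cdot,0)$ is bounded, and $\phi$ is Lipschitz in the estimates uniformly in $t$. The closed loop then has a unique solution by Picard iteration, since conditional expectations are contractions on $L^2(\Omega)$.

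\medskip
\noindent\textbf{Problem FSE (finitely many state estimates):} Determine
\[
\varepsilon_N:=\inf\{\G(v): v\text{ uses $N$ estimates with constant lags}\}.
\]

By a {\it scalar game} we shall always mean
\begin{equation}\label{scalar}
dx=(ax+v_1+v_2)dt+dw,\qquad J_i=\frac12\E\Big\{\int_0^T[Q_ix^2+v_i^2]dt+H_ix(T)^2\Big\},
\end{equation}
where $a,x_0\in\mathbb R$, $Q_i,H_i\ge0$ and $Q_i+H_i>0$ for $i=1,2$.

\begin{Remark}
The game (\ref{scalar}) is a case of (\ref{state})--(\ref{cost}). Take the state $(x,1)'$, with $A=\mathrm{diag}(a,0)$, $\bar A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, $B_i=(1,0)'$ and $\bar B_i=0$. The condition $Q_i+H_i>0$ only excludes a player whose best reply is always zero.
\end{Remark}

\section{Main results}

We begin with five lemmas, in which the game is always (\ref{scalar}). The first two describe the equilibrium and the error made by freezing its gain between consecutive lags. The other three control the law of the estimates under arbitrary controls.

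For $0\le s\le t\le T$, put $\chi_i(t,s):=\mathbf 1_{\{t-s\ge h_i\}}$ and consider the Riccati equations
\begin{equation}\label{ric}
-\partial_t\Pi_i=2a\Pi_i+Q_i-\Pi_i(\chi_1\Pi_1+\chi_2\Pi_2),\qquad\Pi_i(T,s)=H_i,\quad i=1,2.
\end{equation}
Reading the $i$th equation as a linear equation for $\Pi_i$ shows that $\Pi_i>0$ for $t<T$. Dropping the last term then gives a uniform upper bound, so the solution is global. The same holds for the solution $(S_1(t),S_2(t))$ of (\ref{ric}) with $\chi_1=\chi_2=1$. Clearly $\Pi_i(t,s)=S_i(t)$ for $t-s\ge h_1$.

Write $K:=\Pi_2$ on $\{t-s\ge h_2\}$. For $s\ge T-h_1$ it does not depend on $s$. On the parallelogram
\[
\mathcal P:=\{(t,s):0\le s\le T-h_1,\ h_2\le t-s\le h_1\}
\]
it solves $-\partial_tK=2aK+Q_2-K^2$ with $K(s+h_1,s)=S_2(s+h_1)$, so it is smooth there. Differentiating the boundary condition gives $\partial_sK=\dot S_2-\partial_tK=S_1S_2$ at $t=s+h_1$. Hence
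\begin{equation}\label{Ks}
\partial_sK(t,s)=S_1(s+h_1)S_2(s+h_1)\exp\Big\{2\int_t^{s+h_1}[a-K(r,s)]dr\Big\}\quad\text{on }\mathcal P,
\end{equation}
which is positive for $s<T-h_1$. Define
\begin{gather}
X^*(t,s):=\exp\int_s^t(a-\chi_1\Pi_1-\chi_2\Pi_2)(r,s)dr,\nonumber\\
\rho(\theta):=\int_0^{T-h_1}(X^*\partial_sK)^2(s+\theta,s)ds,\qquad
\kappa:=\frac1{24}\Big(\int_{h_2}^{h_1}\rho(\theta)^{1/3}d\theta\Big)^3.\label{kappa}
\end{gather}
The functions $K$ and $X^*$ are Lipschitz, and $c\le X^*\le C$. The function $\rho$ is continuous and positive on $[h_2,h_1]$, so $\kappa>0$.

We split the controls according to the time at which the noise occurred, as is done in discrete time in \cite{LL}. By martingale representation, any $v\in\mathcal U_1\times\mathcal U_2$ and its state satisfy
\[
v_i(t)=\E v_i(t)+\int_0^tV_i(t,s)dw(s),\qquad x(t)=\E x(t)+\int_0^tX(t,s)dw(s).
\]
The {\it kernels} $V_i=\chi_iV_i$ and $X$ are in general random, and are predictable in $s$. By the stochastic Fubini theorem, $\partial_tX=aX+V_1+V_2$ and $X(s,s)=1$. The gradient of $J_i$ with respect to $v_i\in\mathcal U_i$ is $g_i(t)=v_i(t)+\E_{t-h_i}[(\Lambda_ix)(t)]$, where
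\[
(\Lambda_iy)(t):=H_ie^{a(T-t)}y(T)+\int_t^TQ_ie^{a(r-t)}y(r)dr.
\]
With $\Lambda_i$ acting in the variable $t$, the kernel of $g_i$ is
\begin{equation}\label{Gi}
G_i=V_i+\chi_i(\Pi_iX+Z_i),\qquad Z_i:=\Lambda_iX-\Pi_iX.
\end{equation}
Double integrals of kernels are taken over $0\le s\le t\le T$ unless a domain is shown.

\begin{mylem}\label{L1}
A scalar game has a unique Nash equilibrium $u$. Its state $x^*$ has kernel $X^*$, and
\begin{equation}\label{eq}
u_1(t)=-S_1(t)\E_{t-h_1}[x^*(t)],\qquad u_2(t)=-S_2(t)\E x^*(t)-\int_0^t(\chi_2KX^*)(t,s)dw(s).
\end{equation}
For every $v\in\mathcal U_1\times\mathcal U_2$ and $i=1,2$,
\begin{gather}
c(\|g_1\|^2+\|g_2\|^2)\le\G(v)\le\tfrac12(\|g_1\|^2+\|g_2\|^2),\label{gap}\\
\int_0^T\E\sup_t|X-X^*|^2ds+\E\iint(Z_i^2+|\partial_tZ_i|^2)\le C\G(v),\qquad
\E\iint|\partial_tX|^2\le C(1+\G(v)).\label{stab}
\end{gather}
\end{mylem}

\begin{proof}
The functional $J_i$ is quadratic in $v_i$, with Hessian between the identity and $C$ times the identity. This gives (\ref{gap}). From (\ref{ric}), (\ref{Gi}) and $\partial_t\Lambda_iX=-a\Lambda_iX-Q_iX$ we get
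\begin{align*}
\partial_tX&=(a-\chi_1\Pi_1-\chi_2\Pi_2)X+\sum_j(G_j-\chi_jZ_j),&X(s,s)&=1,\\
\partial_tZ_i&=-aZ_i-\Pi_i\sum_j(G_j-\chi_jZ_j),&Z_i(T,s)&=0.
\end{align*}
For fixed $(s,\omega)$, Gronwall's inequality bounds first $\sup_tZ_i^2$, and then $\sup_t|X-X^*|^2$, by $C\int_s^T(G_1^2+G_2^2)dt$. The two equations then bound the derivatives. It\^o's isometry and (\ref{gap}) yield (\ref{stab}).

If $\G(v)=0$, it follows that $Z_i=0$, $X=X^*$ and $V_i=-\chi_i\Pi_iX^*$. Conversely, differentiation shows that $\Lambda_iX^*=\Pi_iX^*$, so these kernels give $G_i=0$. The same computation for the means, with $1$ and $S_i$ in place of $\chi_i$ and $\Pi_i$, shows that $\E g_1=\E g_2=0$ if and only if $\E v_i=-S_i\E x$ for both $i$. This proves existence, uniqueness and (\ref{eq}).
\end{proof}

\begin{Remark}
Integration by parts in $s$ puts (\ref{eq}) in the form (\ref{form}), with bounded gains and $L(t,\theta)=\partial_sK(t,t-\theta)\mathbf 1_{\{\theta\le t\}}$. By (\ref{Ks}), this weight solves a linear equation in $t$ with coefficient $2a-2K(t,s)$. The corresponding coefficient in equation (3.48) of \cite{YS}, as printed, does not depend on $s$. We therefore take only the form (\ref{form}) from that paper and do not rely on its Riccati equations.
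\end{Remark}

Given a partition $h_2=\theta_0<\dots<\theta_M=T$ of the lags, put $\ell_j:=\theta_j-\theta_{j-1}$ and $I_j(t):=[(t-\theta_j)^+,(t-\theta_{j-1})^+]$. The increments of the estimates under $v$ and under $u$ are
\begin{align*}
\Delta_j(t)&:=(\E_{t-\theta_{j-1}}-\E_{t-\theta_j})[x(t)]=\int_{I_j(t)}X(t,s)dw(s),\\
\Delta_j^*(t)&:=\int_{I_j(t)}X^*(t,s)dw(s).
\end{align*}
For fixed $t$, the $\Delta^*_j(t)$ are independent centered Gaussian variables. Let $\bar K_j(t)$ be the average of $K(t,\cdot)$ over $I_j(t)$ with weight $X^*(t,\cdot)^2$, and let it be zero if $I_j(t)$ is a point. Set $\bar K(t,s):=\bar K_j(t)$ for $s\in I_j(t)$.

\begin{mylem}\label{L2}
For each $N$, take a partition that contains $h_1$ and has mesh $O(1/N)$ on $[h_2,h_1]$. Then $\Gamma_N:=N\chi_2(K-\bar K)$ is uniformly bounded. For each Lipschitz function $f$ and a.e.\ $s$,
\begin{equation}\label{osc}
\sup_t\Big|\int_s^t(f\Gamma_N)(r,s)dr\Big|\to0\qquad(N\to\infty).
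\end{equation}
Moreover,
\begin{equation}\label{saw}
\iint(\Gamma_NX^*)^2=\frac{N^2}{12}\sum_{j\ge1:\,\theta_j\le h_1}\rho(\theta_j)\ell_j^3+o(1).
\end{equation}
\end{mylem}

\begin{proof}
The function $\Gamma_N$ vanishes for $t-s>h_1$, and is bounded because $K$ is Lipschitz. If $s>T-h_1$, then $\Gamma_N(\cdot,s)=0$ for large $N$. If $0<s<T-h_1$, Taylor's formula gives, for large $N$ and uniformly in $t\in[s+h_2,s+h_1]$,
\[
\Gamma_N(t,s)=\partial_sK(t,s)\psi_N(t-s)+O(1/N),
\]
where $\psi_N(\theta):=N\big(\frac{\theta_{j-1}+\theta_j}2-\theta\big)$ on $(\theta_{j-1},\theta_j)$. The function $\psi_N$ is bounded and has mean zero on each cell, so its primitive is $O(1/N)$. Integration by parts gives (\ref{osc}). By bounded convergence, $\iint(\Gamma_NX^*)^2=\int_{h_2}^{h_1}\rho\psi_N^2d\theta+o(1)$. The integral of $\psi_N^2$ over the $j$th cell is $N^2\ell_j^3/12$, and (\ref{saw}) follows from the uniform continuity of $\rho$.
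\end{proof}

By (\ref{stab}), a small gap makes $X$ close to $X^*$ in mean square. This does not at once limit what a Borel function can read from the estimates. Indeed, at a fixed time even a uniformly elliptic diffusion can have a singular law (Fabes and Kenig \cite{FK}). We therefore average over time. The next proof follows the monotone coupling of two marginals as time evolves, an approach used for Wasserstein bounds by Alfonsi et al.\ \cite{AJK}.

\begin{mylem}\label{L3}
Let $Y_t=\int_0^t\beta_rdr+\int_0^t\sigma_rdw(r)$, where $\beta,\sigma$ are progressively measurable and $\eta:=\E\int_0^1[\beta_t^2+(\sigma_t-1)^2]dt<\infty$. Then, with an absolute constant $C$,
\[
\int_0^1d_H^2(\Law(Y_t),\gamma_t)dt\le C\eta^{3/4}.
\]
\end{mylem}

\begin{proof}
{\it Step 1.} Fix $\epsilon>0$, write $\tau:=t+\epsilon$, and define
\[
(\mu,b,\nu)(t,y):=\E\big[(1,\beta_t,\sigma_t^2)\,\gamma_\epsilon(y-Y_t)\big].
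\]
Let $F(t,\cdot)$ be the distribution function of the smooth positive density $\mu(t,\cdot)$. It\^o's formula gives $\partial_tF=-b+\frac12\partial_y\nu$. Put $z:=\Phi^{-1}(F)$ and $m:=\varphi(z)/\sqrt\tau$. Under $\mu(t,y)dy$ the variable $z$ is standard normal. We have
\begin{equation}\label{three}
\int\frac{b^2}\mu dy\le\E\beta_t^2,\qquad\int(\sqrt\mu-\sqrt\nu)^2dy\le\E(\sigma_t-1)^2,\qquad\int(y-\sqrt\tau z)^2\mu\,dy\le2\eta.
\end{equation}
The first two bounds follow from the Cauchy--Schwarz and Minkowski inequalities. The third holds because the monotone coupling of $\mu$ and $\gamma_\tau$ minimizes the quadratic cost, while adding the same independent $N(0,\epsilon)$ variable to $Y_t$ and $w(t)$ gives a coupling of cost at most $2\eta$.

Let $\Psi:=\varphi\circ\Phi^{-1}$, so that $\Psi'=-\Phi^{-1}$ and $\Psi''=-1/\Psi$. For $k\ge3$, set $\Psi_k(p):=\Psi(\frac1k+(1-\frac2k)p)-\Psi(\frac1k)$. This function is smooth and concave on $[0,1]$, vanishes at both ends, and satisfies $|\Psi_k'|\le|\Psi'|$. Integration by parts gives, for a.e.\ $t$,
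\[
\frac d{dt}\Big[2\sqrt\tau\int\Psi_k(F)dy\Big]=\int\Big[\frac{\Psi_k(F)}{\sqrt\tau}-\sqrt\tau\,\Psi_k''(F)\mu\nu-2\sqrt\tau\,\Psi_k'(F)b\Big]dy.
\]
At $t=1$ we have $\int\Psi_k(F)dy=-\int y\Psi_k'(F)\mu\,dy\le(\E Y_1^2+\epsilon)^{1/2}$. Thus the bracket on the left is at most $1+\E Y_1^2+2\epsilon$ at $t=1$. At $t=0$ it tends to $2\epsilon$ as $k\to\infty$. Integrate over $t\in[0,1]$ and let $k\to\infty$. Fatou's lemma applies to the first two terms on the right, and dominated convergence applies to the third by (\ref{three}). With double integrals over $[0,1]\times\mathbb R$, we obtain
\[
\iint\Big(m+\frac{\mu\nu}m+2\sqrt\tau zb\Big)\le1+\E Y_1^2=\iint(\mu+\nu+2yb).
\]
Subtracting $2\iint\sqrt{\mu\nu}$ and using (\ref{three}), we get
\[
\iint\frac{(\sqrt{\mu\nu}-m)^2}m\le\iint(\sqrt\mu-\sqrt\nu)^2+2\iint(y-\sqrt\tau z)b\le4\eta.
\]
Comparison with $(\mu\nu)^{1/4}$ shows that $|\sqrt\mu-\sqrt m|\le|\sqrt\mu-\sqrt\nu|+|\sqrt{\mu\nu}-m|/\sqrt m$. Hence
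\begin{equation}\label{D}
\int_0^1D(t)dt\le9\eta,\qquad D(t):=\int(\sqrt\mu-\sqrt m)^2dy.
\end{equation}

{\it Step 2.} Fix $t>0$ and let $\E_\mu$ denote integration against $\mu(t,y)dy$. Put $\lambda:=\sqrt{m/\mu}$, $\bar\lambda:=\min(\lambda,2)$ and $\xi:=y/\sqrt\tau-z$. Then
\[
\E_\mu(\lambda-1)^2=D,\qquad\E_\mu\xi^2\le2\eta/t,\qquad\gamma_\tau=me^{-z\xi-\xi^2/2}.
\]
Integration by parts also gives $\E_\mu\lambda^2=\int m\,dy=\E_\mu[yz]/\sqrt\tau=1+\E_\mu[z\xi]$. Since $e^{-r}\ge1-r$,
\begin{align*}
d_H^2(\mu,\gamma_\tau)&\le1-\E_\mu\big[\bar\lambda(1-z\xi/2-\xi^2/4)\big]\\
&=\E_\mu\big[\tfrac12(\lambda-1)^2+(\lambda-\bar\lambda)+\tfrac12(\bar\lambda-1)z\xi+\tfrac14\bar\lambda\xi^2\big]\\
&\le D+D^{1/4}(\E_\mu\xi^2)^{1/2}+\E_\mu\xi^2.
\end{align*}
In the last line we used $\lambda-\bar\lambda\le(\lambda-1)^2/4$, and H\"older's inequality with $\E_\mu(\bar\lambda-1)^4\le D$ and $\E_\mu z^4=3$. As $d_H^2\le1$, it follows that $d_H^2(\mu,\gamma_\tau)\le3(D+2\eta/t)^{3/4}$. By (\ref{D}), the integral over $t$ is at most $C\eta^{3/4}$. Let $\epsilon\to0$, and use lower semicontinuity and Fatou's lemma.
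\end{proof}

The next lemma is a simple form of the known chain rule for the Hellinger distance (see Jacod and Shiryaev \cite[Chapter V]{JS} and Jayram \cite{Jay}). We include its short proof.

\begin{mylem}\label{L4}
Let $\mathsf P$ be a law on $\mathbb R^M$ with successive conditional laws $\mathsf P_j=\mathsf P_j(\cdot\,|y_1,\dots,y_{j-1})$, and let $\mathsf Q=\mathsf Q_1\otimes\dots\otimes\mathsf Q_M$. If $\alpha>0$ and $\sum_j\E_{\mathsf P}d_H^2(\mathsf P_j,\mathsf Q_j)\le\alpha$, then $d_{TV}(\mathsf P,\mathsf Q)\le4\alpha^{1/3}$.
\end{mylem}

\begin{proof}
We may assume $\alpha<1$. Put $\delta:=\alpha^{2/3}$ and $d_j:=d_H^2(\mathsf P_j,\mathsf Q_j)$. Let $\tilde{\mathsf Q}$ draw $y_j$ from $\mathsf Q_j$ if $d_1+\dots+d_j\le\delta$, and from $\mathsf P_j$ otherwise. Put $\tilde d_j:=d_j$ in the first case and $\tilde d_j:=0$ in the second. Then $a_j:=1-\delta+\sum_{i\le j}\tilde d_i$ lies in $[0,1]$ and depends only on $y_1,\dots,y_{j-1}$.

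Given $y_1,\dots,y_j$, the conditional laws of the remaining coordinates under $\mathsf P$ and $\tilde{\mathsf Q}$ satisfy $1-d_H^2\ge a_j$. This follows by backward induction from $(1-\tilde d_j)a_j\ge a_{j-1}$. Taking $j=0$ gives $d_{TV}(\mathsf P,\tilde{\mathsf Q})\le\sqrt{2\delta}$. The measures $\tilde{\mathsf Q}$ and $\mathsf Q$ agree outside $E:=\{\sum_jd_j>\delta\}$. So $d_{TV}(\tilde{\mathsf Q},\mathsf Q)\le\tilde{\mathsf Q}(E)\le\alpha/\delta+\sqrt{2\delta}$. Add the two bounds.
\end{proof}

\begin{mylem}\label{L5}
Let $v\in\mathcal U_1\times\mathcal U_2$ satisfy $\G(v)\le1$. For any partition of $[h_2,T]$ with $M$ cells and mesh $\bar\ell$, the vectors $\Delta=(\Delta_j)_j$ and $\Delta^*=(\Delta^*_j)_j$ satisfy
\[
\int_0^Td_{TV}\big(\Law(\Delta(t)),\Law(\Delta^*(t))\big)dt\le CM^{1/12}\big(\bar\ell+M\G(v)\big)^{1/4}.
\]
\end{mylem}

\begin{proof}
{\it Step 1.} Fix $j$, and write $\theta:=\theta_{j-1}$, $\ell:=\ell_j$ and $r:=t-\theta$. We estimate
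\[
\alpha_j(t):=\E\,d_H^2\big(\Law(\Delta_j(t)|\F_{r-\ell}),\Law(\Delta^*_j(t))\big),
\]
which vanishes for $r\le0$. Cover $(0,T-\theta]$ by at most $2T/\ell$ windows $(k\ell,(k+1)\ell]$. Define
\begin{gather*}
e(s):=\E\sup_t|X-X^*|^2(t,s),\qquad e_j(s):=\E\int_{s+\theta}^{s+\theta+\ell}|\partial_tX(t,s)|^2dt,\\
\eta_k:=\ell^2+\frac1\ell\int_{(k-1)\ell}^{(k+1)\ell}e(s)ds+\int_{k\ell}^{(k+1)\ell}e_j(s)ds,
\end{gather*}
where integrands are zero outside their domains. We claim that the integral of $\alpha_j(r+\theta)$ over the $k$th window is at most $C\ell\eta_k^{3/4}$.

Put $s_0:=k\ell$, $\sigma_0:=X^*(s_0+\theta,s_0)$ and $\tau:=\sigma_0^2(r-s_0)$. Split the stochastic integrals at $s_0$, as $\Delta_j(t)=U_r+Y_r$ and $\Delta_j^*(t)=U_r^*+Y_r^*$, so that $U_r,U_r^*$ are $\F_{s_0}$-measurable. We compare successive members of the list
\[
\Law(U_r+Y_r|\F_{r-\ell}),\qquad\Law(U_r|\F_{r-\ell})*\gamma_\tau,\qquad\Law(U_r^*)*\gamma_\tau,\qquad\Law(U^*_r)*\Law(Y_r^*).
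\]

For the first pair, convexity and translation invariance bound the expected $d_H^2$ by $\E\,d_H^2(\Law(Y_r|\F_{s_0}),\gamma_\tau)$. The stochastic Fubini theorem gives
\[
Y_r=\int_{s_0}^r\beta_qdq+\int_{s_0}^rX(s+\theta,s)dw(s),\qquad\beta_q:=\int_{s_0}^q\partial_tX(q+\theta,s)dw(s).
\]
If the last window is incomplete, continue $Y$ with drift $0$ and volatility $\sigma_0$. Since $X^*$ is Lipschitz and $\sigma_0\ge c$, the rescaled process $Y_{s_0+\ell q}/(\sigma_0\sqrt\ell)$, $0\le q\le1$, has $\eta\le C\eta_k$ in the notation of Lemma \ref{L3}. That lemma applies conditionally on $\F_{s_0}$, because $w(s_0+\cdot)-w(s_0)$ is an independent Brownian motion. By Jensen's inequality, the integral over the window is at most $C\ell\eta_k^{3/4}$.

For the second pair, note that $U_r^*$ is independent of $\F_{r-\ell}$ and that $\E|U_r-U_r^*|^2\le\ell\eta_k$. Two normal laws with variance $\tau$ and means $p,p'$ have $d_H^2\le(p-p')^2/(8\tau)$. By convexity, the expected $d_H^2$ is at most $\min\{1,C\ell\eta_k/(r-s_0)\}$. Since $\min\{1,y\}\le y^{3/4}$, its integral is again at most $C\ell\eta_k^{3/4}$.

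For the third pair, $Y_r^*$ is centered normal with variance $\tau(1+O(\ell))$. So $d_H^2\le C\ell^2\le C\eta_k^{3/4}$. The triangle inequality proves the claim.

{\it Step 2.} Sum over the windows, using H\"older's inequality and (\ref{stab}):
\[
\int_0^T\alpha_j\,dt\le C\Big(\sum_k\ell_j\eta_k\Big)^{3/4}\le C\Big(\ell_j^2+\G(v)+\ell_j\int_0^Te_j\,ds\Big)^{3/4}.
\]
The strips $\theta_{j-1}<t-s<\theta_j$ are disjoint, so $\sum_j\int e_j\,ds\le C$ by (\ref{stab}). A second use of H\"older's inequality gives
\[
\int_0^T\sum_j\alpha_j\,dt\le CM^{1/4}(\bar\ell+M\G(v))^{3/4}.
\]
Apply Lemma \ref{L4} to the coordinates in the order $\Delta_M,\dots,\Delta_1$. Those preceding $\Delta_j$ are $\F_{t-\theta_j}$-measurable. By convexity, the expected conditional $d_H^2$ for $\Delta_j$ is therefore at most $\alpha_j(t)$. Jensen's inequality in $t$ completes the proof.
\end{proof}

We now turn to Problem FSE, starting with an upper bound for the general model.

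\begin{mythm}\label{T1}
Suppose that the game (\ref{state})--(\ref{cost}) has a Nash equilibrium $u$ of the form (\ref{form}) with bounded Borel gains. Then $\varepsilon_N\le CN^{-2}$ for $N\ge2$. This bound is attained by a linear law with equally spaced lags.
\end{mythm}

\begin{proof}
Let $\ell:=(h_1-h_2)/(N-1)$ and $\theta_j:=h_2+j\ell$ for $0\le j<N$. In the integral in (\ref{form}), replace $\E_{t-\theta}$ by $\E_{t-\theta_j}$ for $\theta\in(\theta_{j-1},\theta_j]$. On $\xi\in L^2(\Omega)$, the old and new feedback operators differ by
\[
\sum_{j=1}^{N-1}\int_{\theta_{j-1}}^{\theta_j}L(t,\theta)(\E_{t-\theta}-\E_{t-\theta_j})[\xi]\,d\theta.
\]
The terms are martingale differences, and the $j$th has norm at most $C\ell\|(\E_{t-\theta_{j-1}}-\E_{t-\theta_j})[\xi]\|_2$. So the sum has norm at most $C\ell\|\xi\|_2$. By It\^o's isometry and Gronwall's inequality, the new closed loop produces controls $v$ with $\|v-u\|\le C\ell$. Each $J_i$ is uniformly convex in $v_i$, and its gradient is a continuous affine function of $v$ that vanishes at $u$. Therefore
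\begin{equation}\label{quad}
\G(v)\le C\|v-u\|^2,
\end{equation}
and the theorem follows.
\end{proof}

Our main theorem shows that this order cannot be improved, and identifies the constant.

\begin{mythm}\label{T2}
For every scalar game (\ref{scalar}) and all $0<h_2<h_1<T$,
\[
\lim_{N\to\infty}N^2\varepsilon_N=\kappa>0,
\]
where $\kappa$ is given by (\ref{kappa}). In particular, $\varepsilon_N>0$ for every $N$. The limit is attained by linear laws whose lags have density proportional to $\rho^{1/3}$ on $[h_2,h_1]$.
\end{mythm}

\begin{proof}
There are four steps. The first gives the upper bound. The others construct a profitable deviation from an arbitrary Borel law.

{\it Step 1.} Choose $h_2=\theta_0<\dots<\theta_{N-1}=h_1$ so that $\rho^{1/3}$ has the same integral over each cell, and put $\theta_N:=T$. The laws
\[
v_1(t)=-S_1(t)\E_{t-h_1}[x(t)],\qquad v_2(t)=-S_2(t)\E_{t-h_1}[x(t)]-\sum_{j=1}^{N-1}\bar K_j(t)\Delta_j(t)
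\]
use the $N$ lags $\theta_0,\dots,\theta_{N-1}$. Their means agree with those of $u$, so $\E g_i=0$. Their kernels are $V_1=-\chi_1\Pi_1X$ and $V_2=-\chi_2\bar KX$. Hence
\[
X(t,s)=X^*(t,s)\exp\Big\{\frac1N\int_s^t\Gamma_N(r,s)dr\Big\}.
\]
By Lemma \ref{L2}, $N\sup_t|X-X^*|\to0$ boundedly for a.e.\ $s$. The same holds for $N\sup_t|Z_i|$, since $Z_i=(\Lambda_i-\Pi_i)(X-X^*)$. Now $NG_1=N\chi_1Z_1$ and $NG_2=\Gamma_NX+N\chi_2Z_2$. So (\ref{gap}) and (\ref{saw}) give
\[
N^2\G(v)\le\frac{N^2}{24}\sum_{j=1}^{N-1}\big(\rho(\theta_j)^{1/3}\ell_j\big)^3+o(1)=\kappa+o(1).
\]

{\it Step 2.} For each $N$, let $v$ use $N$ estimates with constant lags, and let $\G(v)\le\varepsilon_N+N^{-3}$. By Step 1, $\G(v)\le CN^{-2}$. A lag greater than $T$ can be replaced by $T$. Fix $\delta\in(0,1)$; constants may now depend on $\delta$.

Form a {\it coarse} partition of $[h_2,T]$ from the given lags, the point $h_1$, and a uniform grid with $\lceil\delta N\rceil$ cells. It has mesh $O(1/N)$ and at most $(1+\delta)N+2$ cells. The symbols $\Delta,\Delta^*,\bar K,\Gamma_N$ refer to this partition. Put $\mathcal O_t:=\sigma(\Delta(t))$. Each estimate in (\ref{Nest}) is the constant $\E x(t)$ plus a sum of increments, so $v_2(t)$ is $\mathcal O_t$-measurable. The direction of deviation will be
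\[
\zeta(t):=\int_0^t(\Gamma_NX^*)(t,s)dw(s).
\]
It belongs to $\mathcal U_2$ and is centered Gaussian with uniformly bounded variance.

{\it Step 3.} We show that the estimates are asymptotically useless for predicting $\zeta$:
\begin{equation}\label{blind}
\int_0^T\big\|\E[\zeta(t)|\mathcal O_t]\big\|_2^2dt\to0.
\end{equation}
Form a {\it fine} partition by adding to the coarse one a uniform grid with $\lceil N^{5/4}\rceil$ cells. Let $d_N(t)$ be the total variation distance between the laws of the fine increments under $v$ and under $u$. Lemma \ref{L5} gives
\[
\int_0^Td_N(t)dt\le CN^{5/48}N^{-3/16}=CN^{-1/12}.
\]
Let $\hat K$ be the weighted average of $K$ on the fine cells, and put $\hat\Gamma:=N\chi_2(\hat K-\bar K)$. Then $|\hat\Gamma-\Gamma_N|\le CN^{-1/4}$. Define
\[
\hat\zeta(t):=\int_0^t(\hat\Gamma X)(t,s)dw(s),\qquad\hat\zeta^*(t):=\int_0^t(\hat\Gamma X^*)(t,s)dw(s).
\]
By (\ref{stab}), $\|\hat\zeta-\zeta\|\to0$. The pairs $(\hat\zeta(t),\Delta(t))$ and $(\hat\zeta^*(t),\Delta^*(t))$ are the same linear function of the respective fine increments. Their laws are therefore within $d_N(t)$ in total variation. Also $\int_{I_j(t)}\hat\Gamma(X^*)^2ds=0$ on each coarse cell. Hence the centered Gaussian variable $\hat\zeta^*(t)$ is independent of $\Delta^*(t)$.

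Let $\pi_b$ be truncation to $[-b,b]$. For Borel $f$ with $|f|\le1$ we have $\E[\pi_b(\hat\zeta^*(t))f(\Delta^*(t))]=0$, and so
\[
\big|\E[\pi_b(\hat\zeta(t))f(\Delta(t))]\big|\le2b\,d_N(t).
\]
Choose $f(\Delta(t))$ to be the sign of $\E[\pi_b(\hat\zeta(t))|\mathcal O_t]$. This conditional expectation is bounded by $b$, so its squared $L^2$ norm is at most $2b^2d_N(t)$. On the other hand, $|y-\pi_b(y)|\le y^2/b$ gives $\|\zeta-\pi_b(\hat\zeta)\|\le C/b+o(1)$. Letting $N\to\infty$ and then $b\to\infty$ proves (\ref{blind}).

{\it Step 4.} By (\ref{Gi}),
\begin{equation}\label{split}
Ng_2(t)=\Xi(t)+\int_0^t\Gamma_NX\,dw(s)+N\int_0^t\chi_2Z_2\,dw(s),
\end{equation}
where
\[
\Xi(t):=N\Big[\E g_2(t)+v_2(t)-\E v_2(t)+\sum_j\bar K_j(t)\Delta_j(t)\Big]
\]
is $\mathcal O_t$-measurable. The other three terms in (\ref{split}) have bounded norm by (\ref{gap}) and (\ref{stab}). Hence $\|\Xi\|\le C$, and (\ref{blind}) gives $\langle\Xi,\zeta\rangle\to0$.

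By (\ref{stab}), the first stochastic integral in (\ref{split}) has inner product $\|\zeta\|^2+o(1)$ with $\zeta$. For the last term, put $W_N(t,s):=\int_s^t(\Gamma_NX^*)(r,s)dr$. Then $\iint W_N^2\to0$ by (\ref{osc}). Since $Z_2(T,s)=0$, the inner product of that term with $\zeta$ equals
\[
N\,\E\iint Z_2\,\partial_tW_N=-N\,\E\iint W_N\,\partial_tZ_2,
\]
which tends to zero by (\ref{stab}). Thus $N\langle g_2,\zeta\rangle=\|\zeta\|^2+o(1)$.

The state response $\int_0^te^{a(t-r)}\zeta(r)dr$ tends to zero in $L^2(\Omega)$ uniformly in $t$, by (\ref{osc}) with $f(r,s)=e^{-ar}X^*(r,s)$. Expanding the quadratic functional $J_2$, we find
\begin{align*}
N^2\G(v)&\ge N^2\big[J_2(v_1,v_2)-J_2(v_1,v_2-\zeta/N)\big]\\
&=N\langle g_2,\zeta\rangle-\tfrac12\|\zeta\|^2+o(1)=\tfrac12\|\zeta\|^2+o(1).
\end{align*}
Finally, (\ref{saw}) and H\"older's inequality give
\[
\frac12\|\zeta\|^2\ge\frac{N^2}{24\,((1+\delta)N+2)^2}\Big(\sum_{j\ge1:\,\theta_j\le h_1}\rho(\theta_j)^{1/3}\ell_j\Big)^3+o(1)=\frac{\kappa}{(1+\delta)^2}+o(1).
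\]
Letting $\delta\to0$ proves $\liminf N^2\varepsilon_N\ge\kappa$. Since $\varepsilon_N$ is nonincreasing, it is positive for every $N$.
\end{proof}

\begin{Remark}
The least number of constant lags needed for a gap of at most $\epsilon$ is thus asymptotic to $\sqrt{\kappa/\epsilon}$. The cube-root allocation of the lags is the classical one from sampling design \cite{SYl}. The new point is that it remains asymptotically optimal among all Borel laws, although these act on the sampled process. For example, if $a=Q_1=Q_2=0$ and $H_1=H_2=1$, then $S_i(t)=[1+2(T-t)]^{-1}$ and
\[
\rho(\theta)=\int_0^{T-h_1}\frac{dr}{(1+2r+h_1-h_2)^2(1+2r+h_1-\theta)^2}.
\]
For any scalar game, $\kappa\sim\frac1{24}(h_1-h_2)^3e^{2ah_1}\int_{h_1}^T(S_1S_2)^2dt$ as $h_2\uparrow h_1$.
\end{Remark}

Constant lags were used in Lemma \ref{L5}: the conditioning times keep advancing, and fresh noise erases what was written in the estimates. The last theorem shows that this restriction cannot be dropped.

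\begin{mythm}\label{T3}
Consider a scalar game (\ref{scalar}), and allow the lags in (\ref{Nest}) to depend on time.
\begin{enumerate}
\item[(i)] If $v$ uses $N$ estimates and $\phi(t,\cdot)$ is affine for each $t$, then $\G(v)\ge cN^{-2}$.
\item[(ii)] For every $\epsilon>0$ there is a pair $v$ that uses three estimates and has $\G(v)<\epsilon$. The conditioning times $t-\theta_j(t)$ are step functions, and $\phi$ is Lipschitz in the estimates uniformly in $t$, with a constant depending on $\epsilon$.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) Here $V_2=-kX$, where $k(t,\cdot)$ is a deterministic step function with at most $N$ jumps. On $\mathcal P$, (\ref{Gi}) reads $(K-k)X=G_2-Z_2$. Let $\tilde k$ be $k$ truncated to $[0,\sup K]$. Then $|K-\tilde k|X^*\le|G_2-Z_2|+C|X-X^*|$, so Lemma \ref{L1} gives $\iint_{\mathcal P}(K-\tilde k)^2\le C\G(v)$.

Fix a closed rectangle of positive area in the interior of $\mathcal P$. By (\ref{Ks}), $\partial_sK\ge c$ there. So an $s$-interval of length $\ell$ in the rectangle, on which $\tilde k$ is constant, contributes at least $c^2\ell^3/12$ to $\int(K-\tilde k)^2ds$. For each $t$ there are at most $N+1$ such intervals, and their total length is fixed. Convexity of $\ell\mapsto\ell^3$ gives (i).

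(ii) Let player 1 use $v_1(t)=-S_1(t)\E_{t-h_1}[x(t)]$ throughout. By Gronwall's inequality, two inputs $v_2,\tilde v_2$ give states with
\begin{equation}\label{causal}
\|x(t)-\tilde x(t)\|_2^2\le C\,\E\int_0^t|v_2-\tilde v_2|^2dr.
\end{equation}
By (\ref{quad}), it suffices to make $\|v_2-u_2\|$ arbitrarily small. We do this by three successive approximations.

{\it Step 1.} For a large integer $m$, let $\ell:=(T-h_2)/m<(h_1-h_2)/2$, $s_k:=k\ell$ and $t_k:=h_2+s_k$. Use $v_2=\E u_2$ before $t_1$. For $t\in[t_k,t_{k+1})$, $1\le k<m$, use
\[
v_2(t)=\E u_2(t)-\sum_{j=1}^{k-1}K(t_k,s_j)(\E_{s_j}-\E_{s_{j-1}})[x(t_k)].
\]
The operator acting on $x(t_k)$ has norm at most $\sup K$ on $L^2(\Omega)$. With $x^*$ in place of $x$, the right side converges to $u_2$ as $m\to\infty$, because its kernel converges boundedly a.e.\ to that in (\ref{eq}). Hence $\|v_2-u_2\|\to0$, by (\ref{causal}) and Gronwall's inequality.

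Fix $m$, regroup the sum by estimates, and truncate each term at a high level. By induction on $k$, this changes $v_2$ arbitrarily little. It therefore suffices to approximate the closed loop $(x^\circ,v_2^\circ)$ given by
\[
v_2^\circ(t)=\E u_2(t)+\sum_{j=0}^{k-1}f_{kj}\big(\E_{s_j}[x^\circ(t_k)]\big),\qquad t\in[t_k,t_{k+1}),
\]
where the $f_{kj}$ are bounded and Lipschitz.

{\it Step 2.} We accumulate this sum in the state, one term at a time. Take $0<\delta<\min\{1,\ell/(m+1)\}$. On $[t_k,t_{k+1})$, two of the three estimates form the register
\[
y(t):=e^{-at}(\E_{s_k}-\E_{s_k-\delta^2})[x(t)].
\]
The control $v_2$ on this interval will be $\F_{s_k}$-measurable. Thus $v_2$ before $t_k$ is $\F_{s_{k-1}}$-measurable. So is $v_1$ before $t_{k+1}$, since $t_{k+1}-h_1<s_{k-1}$. It follows that
\[
y(t_k)=\xi_k:=\int_{s_k-\delta^2}^{s_k}e^{-as}dw(s),\qquad\dot y(t)=e^{-at}(\E_{s_k}-\E_{s_k-\delta^2})[v_2(t)].
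\]
The variable $\xi_k$ is symmetric and independent of $\F_{s_k-\delta^2}$, and $\|\xi_k\|_2\le C\delta$. Player 2 acts in three phases.

{\it Reset.} For a time $\delta$, use $v_2=e^{at}(\operatorname{sgn}\xi_k-\xi_k/\delta)$. This brings $y$ to $\delta\operatorname{sgn}\xi_k$.

{\it Write.} For $j=0,\dots,k-1$ in turn, each for a time $\delta$, use
\[
v_2(t)=e^{at}\delta^{-1}y(t)f_{kj}(\E_{s_j}[x(t)]).
\]
The solution is $y(t)=\delta\operatorname{sgn}(\xi_k)e^{q(t)}$, where $q$ starts at $0$ and $\dot q=\delta^{-1}f_{kj}(\E_{s_j}[x(t)])$. Indeed, this control is $\operatorname{sgn}\xi_k$ times an $\F_{s_{k-1}}$-measurable variable. It has zero conditional mean given $\F_{s_k-\delta^2}$, and does not affect the estimates $\E_{s_j}[x(t)]$, $j<k$.

{\it Read.} Until $t_{k+1}$, use $v_2(t)=\E u_2(t)+\log(|y(t)|/\delta)$. The logarithm equals the final value of $q$. This is $\F_{s_{k-1}}$-measurable, so $y$ stays constant.

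The process $q$ is bounded independently of $\delta$. So the reset and write phases contribute $O(\delta)$ to $\|v_2\|^2$. Suppose that $v_2\to v_2^\circ$ in mean square on $[0,t_k]$ as $\delta\to0$. Then $x(t)\to x^\circ(t_k)$ in $L^2(\Omega)$, uniformly over the next reset and write phases. The final value of $q$ therefore tends to $\sum_jf_{kj}(\E_{s_j}[x^\circ(t_k)])$ in $L^2(\Omega)$. By induction on $k$, $\|v_2-v_2^\circ\|\to0$.

{\it Step 3.} Fix $\delta$. In the write and read phases, $|y|/\delta$ stays in an interval $[e^{-b},e^b]$. Truncate $y/\delta$ to $[-e^b,e^b]$ in the write law, and $|y|/\delta$ to $[e^{-b},e^b]$ in the read law. Both laws become globally Lipschitz, and the solution is unchanged.

In the reset phase, replace $\operatorname{sgn}\xi$ by the odd function $\tanh(p\xi)+\xi/p$, where $p\ge1$. During that phase $y(t)$ is now an increasing function of $\xi_k$ with slope at least $\delta/p$. So the reset control is a Lipschitz function of $y(t)$, uniformly in $t$. The measurability noted in Step 2 still holds, and hence so does $y(t_k)=\xi_k$. As $p\to\infty$, the reset controls converge in mean square to those of Step 2. The other laws are fixed and Lipschitz, so the whole control converges by Gronwall's inequality.

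At each time the resulting law uses at most three conditioning times, namely $s_k$, $s_k-\delta^2$ and one $s_j$. All are at most $t-h_2$. This proves (ii).
\end{proof}

\section{Concluding remarks}

We have measured the cost of replacing the continuum of estimates in the feedback of \cite{YS} by $N$ estimates at constant lags. The Nash gap is $O(N^{-2})$ whenever an equilibrium of that form exists with bounded gains. In the scalar games (\ref{scalar}), the least gap is asymptotic to $\kappa N^{-2}$ even over all Borel laws. In these games, neither nonlinearity nor moving lags improves the order on its own, while the two together allow an arbitrarily small gap with three estimates.

The lower bounds concern the memoryless laws (\ref{Nest}), and do not restrict controllers with an internal state. They are proved for a scalar state with additive noise. We leave open the sharp asymptotics for vector states and for multiplicative noise, and whether fewer than three estimates suffice in Theorem \ref{T3}(ii).

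\end{document}
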